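\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cX}{\mathcal{X}}

\title[Hidden Hadamard self-similarity]{Hidden Hadamard self-similarity:\\
recovering fractal connectivity from unknown mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
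In a Hadamard fractional Brownian motion, each pair of components has a scaling exponent of its own, and fractal connectivity means that these cross exponents are averages of the marginal ones. The notion is tied to a coordinate system. Measurements, however, are usually unknown linear mixtures of the components, and a generic mixture looks fractally connected whatever its sources do. We prove that the entire Hurst matrix can nevertheless be recovered, with no independence assumption. First, the sources are identifiable, for all values of their correlations, if and only if the Hurst matrix satisfies an explicit nonresonance condition. Second, under that same condition, a wavelet-based demixing procedure has an oracle property. The log-regression estimators of the auto and cross exponents, and the test statistic for fractal connectivity, are asymptotically equivalent to those computed from the unobserved sources, uniformly over all invertible mixing matrices. Third, when the exponents are distinct, two sensors determine the Hurst matrix of arbitrarily many sources, while one sensor does not. The minimax rate for every entry of that matrix is obtained as a function of the number of sensors.
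\end{abstract}

\maketitle

\section{Introduction}

\subsection{Scale invariance}

Many signals in physiology, geophysics and finance have no characteristic time scale. Their wavelet variance at scale $a$ grows like $a^{2h}$ over a wide range of scales, and the Hurst exponent $h$ summarizes their dynamics. The reference model is fractional Brownian motion. Its multivariate counterpart, operator fractional Brownian motion (OfBm) \cite{DP}, has $m$ Hurst eigenvalues in dimension $m$. These govern the scaling of the variances and of the covariances alike.

\subsection{Fractal connectivity}

Covariances may carry scaling information of their own. Suppose that the wavelet covariance of the components $X_p$ and $X_q$ grows like $a^{2h_{pq}}$, write $h_q=h_{qq}$, and set
\begin{equation}\label{e:delta}
\delta_{pq}=h_p+h_q-2h_{pq}\ \geq 0.
\end{equation}
The pair is \emph{fractally connected} when $\delta_{pq}=0$ \cite{ABMB}. Otherwise, its coherence decays like $a^{-\delta_{pq}}$. Departures from fractal connectivity have been reported in brain activity \cite{CAH}, and related Fourier methods are developed in \cite{SH,BKP}. Wendt, Didier, Combrexelle and Abry \cite{WDCA} introduced Hadamard fractional Brownian motion (HfBm), in which all $m(m+1)/2$ entries of the \emph{Hurst matrix} $H=(h_{pq})$ are parameters. They obtained asymptotically normal estimators of $H$ and a test of the hypothesis $\delta_{pq}=0$.

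\subsection{Mixing}

That methodology is entry-wise, so it needs the components of $X$ to be observed. Sensors typically record
\begin{equation}\label{e:mix}
Y(t)=PX(t),
\end{equation}
where the $k\times m$ matrix $P$ is unknown. Volume conduction in electroencephalography is a standard instance \cite{Nolte}. Mixing defeats entry-wise analysis. If the largest exponent $h_m$ is simple and the last column of $P$ has no zero entry, then every variance and covariance of $Y$ scales with the exponent $h_m$. All pairs of sensors then appear fractally connected, regardless of the numbers $\delta_{pq}$.

This raises a basic question about Hadamard self-similarity. Is the Hurst matrix a property of the system, which can be measured in any coordinates, or is it only meaningful to an observer who already knows the right ones?

\subsection{Demixing correlated sources}

The available methods do not answer this question. Wavelet eigenvalue regression \cite{AD1,AD2,LDWA} is designed for mixtures, but it targets only the $m$ Hurst eigenvalues of an OfBm. Its convergence rate depends on the gaps between them, and the eigenvectors in \cite{AD2} are consistent for $P$ when $P$ is orthogonal. Fractional cointegration methods estimate the combinations of sensors that have reduced memory, together with their memory parameters \cite{CH,Rob,HR}. Such a combination is only defined up to the addition of less persistent sources, and this addition changes the cross exponents.

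The closest result is due to Abry, Didier and Li \cite{ADL}. For \emph{independent} fractional sources and square $P$, they jointly diagonalize two wavelet variance matrices, as in second order blind source separation \cite{BACM}. They then show that demixing leaves the limit law of the estimators of $h_1,\dots,h_m$ unchanged. Nonsquare matrices are left aside there as requiring other methods \cite[Remark 2.4]{ADL}.

For the study of connectivity, independence assumes away the object of interest. Correlated sources have been separated from lagged covariances in particular applications (e.g., \cite{Bedini}), but we know of no identifiability or estimation theory for hidden cross exponents. Two difficulties arise. No coordinate system diagonalizes the wavelet variance matrices. Moreover, the coherence to be measured vanishes at coarse scales, so a small leak from one source into another can outweigh it.

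\subsection{Goals, contributions and outline}

We answer the above question in three steps.

First, we determine when the Hadamard structure singles out its own coordinates (Section~\ref{s:model}). This happens for all values of the correlations if and only if
\begin{equation}\label{e:NR}
h_p\neq h_q\quad\text{and}\quad h_{pq}\neq h_q\qquad\text{for all }p\neq q.
\end{equation}
Cross exponents may coincide with one another. Any set of pairs may be uncorrelated or fractally connected.

Second, under \eqref{e:NR}, we construct a demixing matrix $\widehat W$ for which the wavelet spectrum of $\widehat WY$ differs from that of $X$ by less than its own sampling error (Section~\ref{s:demix}). As a result, the central limit theorem and the test statistic of \cite{WDCA} carry over to hidden sources with the same asymptotic variances (Section~\ref{s:test}). No bound on the condition number of $P$ is involved.

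Third, we allow fewer sensors than sources (Section~\ref{s:few}). Let $2\leq k\leq m$ and $h_1<\dots<h_m$, and let the entries of $H$ be distinct. Then $H$ is still identifiable, and the minimax rate for $h_{pq}$ is
\begin{equation}\label{e:rate}
\varepsilon_{pq}(n,k)=n^{-\frac{\varpi-\bar\delta_{pq}}{1+2\varpi}},\qquad
\bar\delta_{pq}=h_{\bar p}+h_{\bar q}-2h_{pq},\qquad \bar p=\max\{p,\,m-k+1\},
\end{equation}
where $\varpi$ measures the accuracy of the power laws at low frequencies. For $k=m$ we have $\bar\delta_{pq}=\delta_{pq}$. Formula \eqref{e:rate} gives the cost of each missing sensor, and knowing $P$ would not improve it.

The proofs are collected in the Appendix.

\section{Mixed Hadamard fractional Brownian motion}\label{s:model}

\subsection{Hadamard sources}

Fix $m\geq2$, $0<h_{\min}<h_{\max}<1$ and $\varpi>0$, and put $N=m(m+1)/2$. We write $M^*$ for the adjoint of a matrix, $\|M\|$ for its operator norm and $\preceq$ for the semidefinite order.

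Let $\Theta$ be the set of pairs $\theta=(H,\Gamma)$ of real symmetric $m\times m$ matrices such that
\[
h_{pq}\in[h_{\min},h_{\max}],\qquad h_1\leq\dots\leq h_m,\qquad \delta_{pq}\geq0,\qquad \Gamma_{qq}>0 .
\]
For $\theta\in\Theta$ and $u>0$, set
\[
D=\diag(h_1,\dots,h_m),\qquad \Phi_\theta(u)=\big(\Gamma_{pq}u^{2h_{pq}}\big)_{p,q},\qquad
\Gamma^0=\big(\Gamma_{pq}1_{\{\delta_{pq}=0\}}\big)_{p,q}.
\]
Thus $u^{-D}\Phi_\theta(u)u^{-D}\to\Gamma^0$ as $u\to\infty$. Primes and hats on $\theta$ are passed on to $H$, $\Gamma$ and $D$.

\begin{definition}\label{d:source}
Let $X$ be a centered $\R^m$-valued Gaussian process with
\begin{equation}\label{e:cov}
\E X(s)X(t)^*=\int_\R (e^{\ii sx}-1)(e^{-\ii tx}-1)f(x)\,\frac{dx}{x^2},
\end{equation}
where $f(x)=\overline{f(-x)}$ is Hermitian positive semidefinite and $\|f(x)\|/(1+x^2)$ is integrable. Put $f^\circ_{pq}(x)=|x|^{h_p+h_q-1}f_{pq}(x)$. We call $X$ a \emph{Hadamard source} with parameter $\theta\in\Theta$ and constant $L\geq1$ if
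\begin{align}
\big|\Re f^\circ_{pq}(x)-\Gamma_{pq}|x|^{\delta_{pq}}\big|&\leq L|x|^{\varpi}, && 0<|x|\leq1,\quad p,q=1,\dots,m,\label{e:H1}\\
f^\circ(x)&\succeq L^{-1}I, && 0<|x|\leq 1/L,\label{e:H2}\\
\|f(x)\|&\leq L|x|, && |x|>1.\label{e:H3}
\end{align}
\end{definition}

Condition \eqref{e:H2} says that no source becomes a linear function of the others at low frequencies. Together with \eqref{e:H1}, it gives $\Gamma^0\succ0$. When $\Gamma_{pq}=0$, the exponent $h_{pq}$ plays no role and can be given any admissible value, for example $(h_p+h_q)/2$.

Some of the statements use the condition
\begin{equation}\label{e:visible}
\varpi>2(h_{\max}-h_{\min}),
\end{equation}
under which every power law dominates every remainder.

\begin{example}\label{ex:HfBm}
The spectral density of an HfBm \cite{WDCA} has the form $f_{pq}(x)=\Gamma_{pq}|x|^{1-2h_{pq}}g_{pq}(x)$. The functions $g_{pq}$ are real, $C^2$ and bounded, and $g_{pq}(x)=1+O(|x|^{\varpi})$ at the origin for some $\varpi\in(2h_{\max},2+2h_{\min}]$. Hence, every HfBm with $\Gamma^0\succ0$ is a Hadamard source, and \eqref{e:visible} holds.

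Conversely, let $\theta\in\Theta$ satisfy $\Gamma^0\succ0$. Take a smooth even function $g\geq0$ which equals $1$ near the origin and has small enough support. Then $f(x)=g(x)|x|\Phi_\theta(1/|x|)$ defines an HfBm with parameter $\theta$. We call it a \emph{cut-off HfBm}.
\end{example}

\begin{example}\label{ex:conv}
The class also accommodates delays and sensor noise. Let $X$ be a Hadamard source and
\[
Y(t)=\int\mu(ds)\{X(t-s)-X(-s)\}+Z(t),
\]
where $\mu$ is a compactly supported $m\times m$ matrix of finite real measures, and $P=\mu(\R)$ is invertible. The noise $Z$ is an independent Gaussian process of the form \eqref{e:cov}, with $\|f_Z(x)\|\leq C|x|^{1-2h_0}$ and $0<h_0<h_1$. The transfer function $\mathcal T(x)=P^{-1}\int e^{-\ii sx}\mu(ds)$ is bounded, and $|x|^D\mathcal T(x)|x|^{-D}=I+O(|x|^{1-h_m+h_1})$ at the origin. Therefore, $P^{-1}Y$ is a Hadamard source with the \emph{same} parameter $\theta$, once $\varpi$ is replaced by $\min\{\varpi,\,1-h_m+h_1,\,2(h_1-h_0)\}$.
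\end{example}

\subsection{Identifiability}

A Hurst matrix is called \emph{nonresonant} if it satisfies \eqref{e:NR}. A Hadamard source $X$ is called \emph{rigid} if, whenever $M\in GL(m,\R)$ and $MX$ is a Hadamard source up to the order of its components, $M$ is the product of a diagonal matrix and a permutation matrix.

\begin{theorem}\label{t:rigid}
Assume \eqref{e:visible}. Every Hadamard source with Hurst matrix $H$ is rigid if and only if $H$ is nonresonant. The same equivalence holds within the class of HfBms with $\Gamma^0\succ0$.

In particular, let $X,X'$ be Hadamard sources, and let $P,P'\in GL(m,\R)$ be such that $PX$ and $P'X'$ have the same law. If $H$ is nonresonant, then for some diagonal matrix $\Lambda$,
\begin{equation}\label{e:ident}
P'=P\Lambda,\qquad \Gamma'=\Lambda^{-1}\Gamma\Lambda^{-1},\qquad h'_{pq}=h_{pq}\ \text{ whenever }\Gamma_{pq}\neq0 .
\end{equation}
\end{theorem}

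The competing matrix $H'$ is not assumed to be nonresonant.

\begin{example}
At a resonance, the Hurst matrix itself can depend on the coordinates. Take a cut-off HfBm with $(h_1,h_2,h_3,h_4)=(0.5,0.6,0.7,0.8)$, $\Gamma_{qq}=1$, $\Gamma_{12}=0$ and
\[
\Gamma_{13}=\Gamma_{23}=\tfrac12,\quad h_{13}=h_1,\quad h_{23}=h_2,\qquad
\Gamma_{14}=\Gamma_{24}=\Gamma_{34}=1,\quad h_{14}=h_{34}=0.3,\quad h_{24}=0.4 .
\]
Replacing $X_3$ by $X_3-X_1-X_2$ gives another cut-off HfBm, for which $h'_{34}=0.4$.
\end{example}

The distance to resonance and the size of the amplitudes will be measured by
\[
\pen(\theta)=\max_{p\neq q}\max\big\{|\Gamma_{pq}|,\ \Gamma_{qq},\ \Gamma_{qq}^{-1},\ |h_p-h_q|^{-1},\ |h_{pq}-h_q|^{-1}\big\}.
\]
The sets $\{\pen\leq L\}$ are compact, and they exhaust the nonresonant parameters. We denote by $\cX(L)$ the class of Hadamard sources with constant $L$, each taken with a parameter such that $\pen(\theta)\leq L$. We say that $\xi_n=O_P(r_n)$ \emph{uniformly} over a class if $\lim_{t\to\infty}\limsup_n\sup\mathbb P(|\xi_n|>tr_n)=0$, where the supremum runs over that class.

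\section{Wavelet-based demixing}\label{s:demix}

\subsection{Multivariate wavelet spectrum}

The following assumption is in force from now on. It holds for the wavelets and values of $\varpi$ used in \cite{WDCA}.

\medskip
\noindent{\sc Assumption (W)}: $\psi\in L^2(\R)$ is real, nonzero, supported in $[0,T]$, and has two vanishing moments. Its Fourier transform $\widehat\psi(y)=\int e^{\ii ty}\psi(t)dt$ is $O(|y|^{-\beta})$ at infinity, where $\beta\geq1$ and $2\beta+2h_{\min}>\varpi$.
\medskip

The sample size $n$ is a power of $2$, and $Y$ is observed on $[0,(T+1)n]$. For a dyadic scale $1\leq a\leq n$, the wavelet coefficients and the sample wavelet spectrum are
\[
d_Y(a,\nu)=\frac1a\int_\R\psi\Big(\frac ta-\nu\Big)Y(t)\,dt,\qquad
S_Y(a)=\frac an\sum_{\nu=1}^{n/a}d_Y(a,\nu)d_Y(a,\nu)^* .
\]
Under \eqref{e:mix}, $S_Y=PS_XP^*$. The ideal wavelet spectrum attached to $\theta$ is
\[
\Sigma_\theta(a)=\big(c_\psi(h_{pq})\Gamma_{pq}a^{2h_{pq}}\big)_{p,q},\qquad
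c_\psi(h)=\int_\R|\widehat\psi(y)|^2|y|^{-1-2h}dy>0 .
\]
We use the octaves between
\[
j_1=\Big\lceil\frac{\log_2n}{1+2\varpi}\Big\rceil\qquad\text{and}\qquad j_2=\log_2n-\lceil\log_2m\rceil .
\]
At $j_1$, bias and sampling error have the same order. At $j_2$, only a bounded number of coefficients remain. Write $J=j_2-j_1+1$, $a_*=2^{j_1}$ and
\[
\sigma_j=(2^j/n)^{1/2},\qquad \bar S_j=2^{-jD}S_X(2^j)2^{-jD},\qquad \bar\Sigma_j=2^{-jD}\Sigma_\theta(2^j)2^{-jD}.
\]
The next proposition is the only probabilistic input of the upper bounds.

\begin{proposition}\label{p:moments}
There are $c,C>0$ such that, for large $n$ and uniformly over $\cX(L)$:
\begin{itemize}
\item[$(i)$] $cI\preceq\bar\Sigma_j\preceq CI$ for all $j\geq j_1$, and $\|\E\bar S_j-\bar\Sigma_j\|\leq C2^{-j\varpi}$ for $j_1\leq j\leq j_2$;
\item[$(ii)$] $\E\big\|\sum_{j=j_1}^{j_2}t_j\sigma_j^{-1}(\bar S_j-\E\bar S_j)\big\|^2\leq C\sum_jt_j^2$ for all real numbers $t_j$;
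\item[$(iii)$] $\|\bar S_{j_2}^{-1}\|=O_P(1)$.
\end{itemize}
\end{proposition}

\subsection{Estimation of the sources and of the scaling exponents}

In the rest of this section and in Section~\ref{s:test}, $P\in GL(m,\R)$, and condition \eqref{e:visible} is \emph{not} assumed. Example~\ref{ex:conv} is thus covered.

\subsubsection{Definition of the estimators}

We look for coordinates in which each entry of the wavelet spectrum is a single power law. For $W\in GL(m,\R)$ and $\theta'\in\Theta$, form the standardized residuals
\[
Z_j=Z_j(W,\theta')=\sigma_j^{-1}\,2^{-jD'}\big\{WS_Y(2^j)W^*-\Sigma_{\theta'}(2^j)\big\}2^{-jD'}
\]
and the criterion
\begin{equation}\label{e:Q}
Q(W,\theta')=\pen(\theta')+\sum_{j=j_1}^{j_1+2N}\|Z_j\|+\|Z_{j_2}\|+\frac1{\sqrt J}\Big\|\sum_{j=j_1}^{j_2}Z_j\Big\| .
\end{equation}
Let $(\widehat W,\widehat\theta)$ be any measurable choice with $Q(\widehat W,\widehat\theta)\leq\inf Q+1$. One exists because $Q$ is continuous where it is finite, so the search can be restricted to a countable dense set. The demixed process is $\widehat X=\widehat WY$. The procedure does not use $L$. Since the classes are nested, any lower bound on the true $\varpi$ may be used as the value of $\varpi$.

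\subsubsection{Asymptotic performance}

Let $G=\widehat WP$, so that $\widehat X=GX$, and let $\Lambda=\diag(G_{11},\dots,G_{mm})$. The matrix $\Lambda$ is the unavoidable scale ambiguity in \eqref{e:ident}. The ratio $G_{pr}/G_{pp}$ is the leak from source $r$ into the estimate of source $p$.

\begin{theorem}\label{t:oracle}
The following holds uniformly over $X\in\cX(L)$ and $P\in GL(m,\R)$.
\begin{itemize}
\item[$(i)$] $\|\Lambda\|+\|\Lambda^{-1}\|=O_P(1)$ and, for all $p,q$,
\[
|\Gamma_{pq}|\,|\widehat h_{pq}-h_{pq}|=O_P\big(n^{-(\varpi-\delta_{pq})/(1+2\varpi)}\big).
\]
\end{itemize}
Now fix $D$, and let $\zeta$ be the smallest nonzero value of $|h_r-h_p-\frac12|$, $p\neq r$. The following holds uniformly over $P\in GL(m,\R)$ and the sources in $\cX(L)$ with this $D$.
\begin{itemize}
\item[$(ii)$] For $p\neq r$ and $\gamma=h_r-h_p$,
\[
\frac{G_{pr}}{G_{pp}}=\begin{cases}
O_P\big(n^{-(\varpi+\gamma)/(1+2\varpi)}\big),&\gamma<1/2,\\
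O_P\big((n\log n)^{-1/2}\big),&\gamma=1/2,\\
O_P\big(n^{-\gamma}\big),&\gamma>1/2.
\end{cases}
\]
\item[$(iii)$] (Oracle property.)
\begin{equation}\label{e:oracle}
\max_{j_1\leq j\leq j_2}\
\frac{\big\|2^{-jD}\big\{S_{\Lambda^{-1}\widehat X}(2^j)-S_X(2^j)\big\}2^{-jD}\big\|}
{\sigma_j\big\{2^{-\zeta(j-j_1)}+2^{-\zeta(j_2-j)}+(\log n)^{-1/2}\big\}}=O_P(1).
\end{equation}
\end{itemize}
\end{theorem}

The sampling error of $\bar S_j$ has order $\sigma_j$. By \eqref{e:oracle}, the demixing error is negligible next to it at every octave away from the two ends of the range.

\begin{remark}
The three data terms in \eqref{e:Q} handle the three cases in $(ii)$, in that order. The threshold $1/2$ is familiar from fractional cointegration. So are the use of a bounded number of lowest frequencies \cite{CH} and the use of different bandwidths for different parameters (see \cite{HR} and \cite[Remark 1]{Rob}). The new ingredient is a quantitative form of rigidity, Lemma~\ref{l:stable}. It controls the leaks in both directions while all cross exponents are unknown, and it remains valid as the coherences tend to zero.
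\end{remark}

\begin{remark}
Suppose that the $N$ exponents are distinct, and that $\Gamma_{pq}\neq0$ and $\delta_{pq}<\varpi$ for all $p,q$. Then the matrix pencil method \cite{HS} attains the rates in $(i)$ in closed form, for the unlabeled set of exponents. Regard symmetric matrices as vectors in $\R^N$. For $l=0,1$, let $\mathcal B_l$ have the columns $S_Y(2^{l+i}a_*)$, $0\leq i<N$. The matrix $\mathcal B_0^{-1}\mathcal B_1$ does not change if we replace $Y$ by $X$ and divide row $(p,q)$ by $\Sigma_\theta(a_*)_{pq}$. After doing so, $\mathcal B_l=\mathcal D^l\mathcal V+\mathcal E_l$, where $\mathcal D=\diag(4^{h_{pq}})$ and $\mathcal V$ is an invertible Vandermonde matrix. By Proposition~\ref{p:moments}, row $(p,q)$ of $\mathcal E_l$ is $O_P(\varepsilon_{pq}(n,m))$. Gershgorin's theorem, applied to $\mathcal B_1\mathcal B_0^{-1}=\mathcal D+(\mathcal E_1-\mathcal D\mathcal E_0)\mathcal B_0^{-1}$, places one eigenvalue within $O_P(\varepsilon_{pq}(n,m))$ of each $4^{h_{pq}}$.
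\end{remark}

\section{Statistical test for hidden fractal connectivity}\label{s:test}

Fix finitely many weights $w_i$ with $\sum_iw_i=0$ and $\sum_iiw_i=1$, and a dyadic sequence $a=a(n)$. For a process $U$, the entry-wise estimators of \cite{WDCA} are
\[
\widetilde h_{pq}(U)=\frac12\sum_iw_i\log_2|S_U(2^ia)_{pq}|,\qquad
\widetilde\delta_{pq}(U)=\widetilde h_{pp}(U)+\widetilde h_{qq}(U)-2\widetilde h_{pq}(U).
\]

\begin{corollary}\label{c:test}
Let $X\in\cX(L)$ and $P\in GL(m,\R)$ depend on $n$ in any way, with $D$ fixed and $|\Gamma_{pq}|\geq1/L$. Suppose that
\begin{equation}\label{e:scale}
\frac n{a^{1+2\varpi}}+\frac{a^{1+2\delta_{pq}}}n\to0 .
\end{equation}
Then
\[
\frac{\sqrt n}{a^{\delta_{pq}+1/2}}\Big(\big|\widetilde h_{pq}(\widehat X)-\widetilde h_{pq}(X)\big|
+\big|\widetilde\delta_{pq}(\widehat X)-\widetilde\delta_{pq}(X)\big|\Big)\overset{P}{\longrightarrow}0 .
\]
If $\delta_{pq}=0$, then $\widehat\Gamma_{pq}^2/(\widehat\Gamma_{pp}\widehat\Gamma_{qq})$ is consistent for $\rho_{pq}^2=\Gamma_{pq}^2/(\Gamma_{pp}\Gamma_{qq})$.
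\end{corollary}

The central limit theorem of \cite[Section 3.3]{WDCA} concerns an HfBm with all $\Gamma_{pq}\neq0$, and scales such that $n/a^{1+2\varpi}+a^{1+4(h_{\max}-h_{\min})}/n\to0$. It states that the variables $\sqrt n\,a^{-\delta_{pq}-1/2}(\widetilde h_{pq}(X)-h_{pq})$ converge jointly to a centered Gaussian vector. All such scales satisfy \eqref{e:scale}. So, if $H$ is nonresonant and $\Gamma^0\succ0$, that theorem holds for $\widehat X$, over the same range of scales and with the same limiting covariance matrix.

The same goes for testing. Under $H_0:\delta_{pq}=0$, and under all alternatives for which $a^{\delta_{pq}}$ stays bounded, the statistics $\sqrt{n/a}\,\widetilde\delta_{pq}(\widehat X)$ and $\sqrt{n/a}\,\widetilde\delta_{pq}(X)$ differ by $o_P(1)$. They therefore have the same limit laws, and mixing costs neither asymptotic level nor local power. The null limit depends on the model through $h_p$, $h_q$ and $\rho_{pq}^2$, all of which are consistently estimated from $Y$.

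\section{Fewer sensors than sources}\label{s:few}

Now let $P$ be a $k\times m$ matrix with columns $P_1,\dots,P_m$, where $2\leq k\leq m$. For $k<m$, no demixing matrix exists. We call $H$ \emph{simple} if the $N$ numbers $h_{pq}$, $p\leq q$, are distinct.

\subsection{Identifiability}

\begin{theorem}\label{t:two}
Assume \eqref{e:visible}. Let $X$ and $X'$ be Hadamard sources of dimensions $m$ and $m'$, with simple Hurst matrices. Let $P$ and $P'$ have $k\geq2$ rows and pairwise linearly independent columns. If $PX$ and $P'X'$ have the same law, then $m=m'$ and \eqref{e:ident} holds.
\end{theorem}

Two sensors thus reveal how many sources there are, which pairs have $\Gamma_{pq}\neq0$, and how far each of these pairs is from fractal connectivity.

\begin{example}
One sensor is not enough. Take two bivariate cut-off HfBms with the same cut-off, $\Gamma_{11}=\Gamma_{22}=1$ and $\Gamma_{12}=1/2$. Let $(h_1,h_2,h_{12})$ equal $(0.2,0.8,0.5)$ for the first and $(0.5,0.8,0.2)$ for the second. The sum $X_1+X_2$ has the same law in both cases. Yet $\delta_{12}=0$ in the first, and $\delta_{12}=0.9$ in the second.
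\end{example}

\subsection{Estimation of the scaling exponents}

Let $\pen_k(P,\theta)$ be the maximum of $\pen(\theta)$, of $\|P\|$, of the reciprocals of the absolute values of the $k\times k$ minors of $P$, and of the reciprocals of the distances between the $N$ exponents. Define
\[
Q_k(P',\theta')=\pen_k(P',\theta')+\sigma_{j_1}^{-1}\sum_{j=j_1}^{j_1+2N}
\big\|S_Y(a_*)^{-1/2}\{S_Y(2^j)-P'\Sigma_{\theta'}(2^j)P'^*\}S_Y(a_*)^{-1/2}\big\| .
\]
Let $(\check P,\check\theta)$ be a measurable choice with $Q_k(\check P,\check\theta)\leq\inf Q_k+1$. Recall $\varepsilon_{pq}(n,k)$ and $\bar\delta_{pq}$ from \eqref{e:rate}.

\begin{theorem}\label{t:upper}
Assume \eqref{e:visible}. Uniformly over $X\in\cX(L)$ and $P$ such that $\pen_k(P,\theta)\leq L$ and $|\Gamma_{pq}|\geq1/L$,
\[
\check h_{pq}-h_{pq}=O_P\big(\varepsilon_{pq}(n,k)\big).
\]
\end{theorem}

The index $\bar p$ has a simple meaning. A combination of $k$ sensors can cancel $k-1$ sources. The $k$ most persistent sources can therefore each be made dominant in some channel. The others must be read underneath source $m-k+1$.

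\subsection{Optimality}

The lower bound is local, and it holds even when $P$ is known.

\begin{theorem}\label{t:lower}
Let all $k\times k$ minors of $P$ be nonzero. Let $\theta$ be nonresonant, with exponents in $(h_{\min},h_{\max})$ and with $\sum_{s\neq r}|\Gamma^0_{rs}|<\Gamma_{rr}$ for all $r$. Fix $p\leq q$ such that $\Gamma_{pq}\neq0$ and $\bar\delta_{pq}<\varpi$. Then there exist $L,c>0$, a source $X\in\cX(L)$ with parameter $\theta$, and sources $X_n\in\cX(L)$ with parameters $\theta_n\to\theta$, such that for large $n$:
\begin{itemize}
\item[$(i)$] the Hurst matrices of $X$ and $X_n$ differ only in the entries $(p,q)$ and $(q,p)$, where they differ by at least $2c\,\varepsilon_{pq}(n,k)$;
\item[$(ii)$] the laws of $PX$ and $PX_n$ on $[0,(T+1)n]$ are within total variation distance $1/2$.
\end{itemize}
Hence, under one of these two laws, any estimator of $h_{pq}$ errs by at least $c\,\varepsilon_{pq}(n,k)$ with probability at least $1/4$.
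\end{theorem}

The diagonal dominance condition only involves fractally connected pairs, and it is void when there are none. Near every parameter covered by Theorem~\ref{t:lower}, the rates in Theorems~\ref{t:oracle}$(i)$ and~\ref{t:upper} are minimax, entry by entry.

\begin{remark}
Since one exponent is moved at a time, the minimax rate for $\delta_{pq}$ is the largest of $\varepsilon_{pp}$, $\varepsilon_{qq}$ and $\varepsilon_{pq}$. If $p<q$ and $\delta_{pq}=0$, this is $\varepsilon_{pp}$. Theorem~\ref{t:lower}, applied to the entry $(p,p)$, then gives a null and an alternative for fractal connectivity which no test separates consistently.
\end{remark}

\begin{remark}
Optimality refers to the classes $\cX(L)$, where the remainder in a cross-spectrum is measured against the two auto-spectra. This is what makes room for Example~\ref{ex:conv}. In an HfBm, that remainder is measured against the cross-spectrum itself, and we claim no lower bound for this smaller class.
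\end{remark}

\section{Conclusion}

The Hurst matrix is defined entry by entry, but away from resonances it does not depend on the observer's coordinates. With as many sensors as sources, the condition that guarantees identifiability also suffices to reproduce, to first order, the inference of \cite{WDCA} on the sources themselves. With fewer sensors, down to two, a simple Hurst matrix remains observable, and the loss of accuracy is given by \eqref{e:rate}.

The results are asymptotic, for a fixed number of Gaussian sources observed in continuous time. The criteria $Q$ and $Q_k$ are finite-dimensional but not convex, and we have studied neither their numerical minimization nor their finite sample performance. These questions remain open, as do adaptation to $\varpi$ and the behavior near a resonance.

\begin{thebibliography}{99}

\bibitem{AD1} P.~Abry and G.~Didier. Wavelet estimation for operator fractional Brownian motion. \emph{Bernoulli}, 24:895--928, 2018.

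\bibitem{AD2} P.~Abry and G.~Didier. Wavelet eigenvalue regression for $n$-variate operator fractional Brownian motion. \emph{J. Multivariate Anal.}, 168:75--104, 2018.

\bibitem{ADL} P.~Abry, G.~Didier and H.~Li. Two-step wavelet-based estimation for mixed Gaussian fractional processes. arXiv:1607.05167; \emph{Stat. Inference Stoch. Process.}, 22:157--185, 2019.

\bibitem{ABMB} S.~Achard, D.~S. Bassett, A.~Meyer-Lindenberg and E.~Bullmore. Fractal connectivity of long-memory networks. \emph{Phys. Rev. E}, 77:036104, 2008.

\bibitem{BKP} C.~Baek, S.~Kechagias and V.~Pipiras. Asymptotics of bivariate local Whittle estimators with applications to fractal connectivity. \emph{J. Statist. Plann. Inference}, 205:245--268, 2020.

\bibitem{Bedini} L.~Bedini et al. Separation of correlated astrophysical sources using multiple-lag data covariance matrices. arXiv:astro-ph/0407108, 2004.

\bibitem{BACM} A.~Belouchrani, K.~Abed-Meraim, J.-F. Cardoso and E.~Moulines. A blind source separation technique using second-order statistics. \emph{IEEE Trans. Signal Process.}, 45:434--444, 1997.

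\bibitem{CH} W.~W. Chen and C.~M. Hurvich. Semiparametric estimation of fractional cointegrating subspaces. \emph{Ann. Statist.}, 34:2939--2979, 2006.

\bibitem{CAH} P.~Ciuciu, P.~Abry and B.~J. He. Interplay between functional connectivity and scale-free dynamics in intrinsic fMRI networks. \emph{NeuroImage}, 95:248--263, 2014.

\bibitem{DP} G.~Didier and V.~Pipiras. Integral representations and properties of operator fractional Brownian motions. \emph{Bernoulli}, 17:1--33, 2011.

\bibitem{GRS} L.~Giraitis, P.~M. Robinson and A.~Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.}, 18:49--60, 1997.

\bibitem{HS} Y.~Hua and T.~K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 38:814--824, 1990.

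\bibitem{HR} J.~Hualde and P.~M. Robinson. Semiparametric inference in multivariate fractionally cointegrated systems. \emph{J. Econometrics}, 157:492--511, 2010.

\bibitem{LDWA} C.-G. Lucas, G.~Didier, H.~Wendt and P.~Abry. Multivariate selfsimilarity: multiscale eigen-structures for selfsimilarity parameter estimation. arXiv:2311.03247, 2023.

\bibitem{Nolte} G.~Nolte et al. Identifying true brain interaction from EEG data using the imaginary part of coherency. \emph{Clin. Neurophysiol.}, 115:2292--2307, 2004.

\bibitem{Rob} P.~M. Robinson. Multiple local Whittle estimation in stationary systems. \emph{Ann. Statist.}, 36:2508--2530, 2008.

\bibitem{SH} R.~J. Sela and C.~M. Hurvich. The averaged periodogram estimator for a power law in coherency. \emph{J. Time Ser. Anal.}, 33:340--363, 2012.

\bibitem{WDCA} H.~Wendt, G.~Didier, S.~Combrexelle and P.~Abry. Multivariate Hadamard self-similarity: testing fractal connectivity. arXiv:1701.04366; \emph{Physica D}, 356--357:1--36, 2017.

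\end{thebibliography}

\appendix

\bigskip
\noindent\textbf{Appendix: proofs}
\medskip

The four parts below follow Sections~\ref{s:model}--\ref{s:few}. The letters $c$ and $C$ denote positive constants which may vary between occurrences, and $e_1,\dots,e_m$ is the canonical basis. We often use two elementary facts. Distinct powers of $u$ are linearly independent. Also, by Vandermonde's determinant, a linear combination of $l$ distinct powers which vanishes at $u=1,2,\dots,2^{l-1}$ is zero.

\section{Section~\ref{s:model}}

We prove rigidity in an exact, an infinitesimal and a quantitative form.

\begin{lemma}\label{l:exact}
Let $\theta,\theta'\in\Theta$, with $H$ nonresonant and $h_1'<\dots<h_m'$. Suppose that $\Phi_\theta(2^i)\succeq c\,2^{2iD}$ for all large integers $i$. If a real $m\times m$ matrix $M$ satisfies $M\Phi_\theta(u)M^*=\Phi_{\theta'}(u)$ for all $u>0$, then $M$ is diagonal and invertible, and $D'=D$.
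\end{lemma}

\begin{proof}
Write $\Phi=\Phi_\theta$ and $\Phi'=\Phi_{\theta'}$. If $r$ is the largest index with $v_r\neq0$, then the hypothesis and the inequalities $\delta_{pq}\geq0$ give
\begin{equation}\label{e:growth}
v^*\Phi(2^i)v\asymp 2^{2ih_r},\qquad i\to\infty .
\end{equation}
Row $p$ of $M$ is nonzero because $\Gamma'_{pp}>0$. Let $r(p)$ be the position of its last nonzero entry. By \eqref{e:growth}, $h'_p=h_{r(p)}$. So $r(\cdot)$ is strictly increasing, that is, $r(p)=p$. Hence $D'=D$, and $M$ is lower triangular and invertible. After rescaling $\Gamma'$, we may assume that $M_{pp}=1$ for all $p$.

Suppose that $M\neq I$, and let $p$ be the first row in which they differ. That row is $(e_p+v)^*$, where $v\neq0$ is supported in $\{1,\dots,p-1\}$. For $r$ in the support of $v$,
\[
\Phi'(u)_{pr}=\Gamma_{pr}u^{2h_{pr}}+\sum_sv_s\Gamma_{sr}u^{2h_{sr}} .
\]
By \eqref{e:NR}, the coefficient of $u^{2h_r}$ on the right is $v_r\Gamma_{rr}\neq0$. The left-hand side is a single power, so $\Phi'(u)_{pr}=v_r\Gamma_{rr}u^{2h_r}$. Expanding $e_p=(e_p+v)-v$ yields
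\[
\Gamma_{pp}u^{2h_p}=\Gamma'_{pp}u^{2h_p}-2\sum_rv_r^2\Gamma_{rr}u^{2h_r}+\sum_{r,s}v_rv_s\Gamma_{rs}u^{2h_{rs}} .
\]
Let $t$ be the largest index in the support of $v$. For any pair $(r,s)\neq(t,t)$ in that support, $h_{rs}\leq(h_r+h_s)/2<h_t<h_p$. The coefficients of $u^{2h_t}$ therefore give $0=-v_t^2\Gamma_{tt}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rigid}]
Let $H$ be nonresonant, and let $MX$, after reordering, be a Hadamard source with parameter $\theta'$. Its spectral density is $MfM^*$ almost everywhere. By \eqref{e:H1} and \eqref{e:visible},
\begin{equation}\label{e:expansion}
u\,\Re f(1/u)=\Phi_\theta(u)+O(u^{2h_{\max}-\varpi})=\Phi_\theta(u)+o(u^{2h_{\min}}),\qquad u\to\infty,
\end{equation}
and likewise for $\theta'$. Thus $M\Phi_\theta(u)M^*-\Phi_{\theta'}(u)=o(u^{2h_{\min}})$. This difference is a finite sum of powers with exponents at least $2h_{\min}$, so it vanishes.

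Both $\Gamma^0$ and $\Gamma'^0$ are positive definite, so \eqref{e:growth} holds for both parameters. For every $h$, the space $\{v:v^*\Phi_\theta(2^i)v=O(2^{2ih})\}$ has dimension $\#\{q:h_q\leq h\}$, and it is the image under $M^*$ of the corresponding space for $\theta'$. Hence $D'=D$, and $M$ is diagonal by Lemma~\ref{l:exact}. Taking $M=P'^{-1}P$ gives \eqref{e:ident}.

Conversely, suppose that $h_p=h_q$ for some $p\neq q$. A cut-off HfBm with parameter $(H,I)$ is then invariant in law under rotations of the coordinates $p$ and $q$, so it is not rigid. Suppose instead that $h_p\neq h_q=h_{pq}$, and take $\Gamma=I+\frac12(e_pe_q^*+e_qe_p^*)$. Replacing $X_p$ by $X_p-X_q$ turns the $(p,p)$ and $(p,q)$ entries of $\Phi_\theta(u)$ into
\[
u^{2h_p}-u^{2h_q}+u^{2h_q}=u^{2h_p}\qquad\text{and}\qquad \tfrac12u^{2h_q}-u^{2h_q}=-\tfrac12u^{2h_q},
\]
and, apart from the symmetric entry $(q,p)$, changes nothing else. The result is again a cut-off HfBm, so $X$ is not rigid.
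\end{proof}

\begin{lemma}\label{l:inf}
Let $\theta\in\Theta$ be nonresonant, and let $F$ be a real matrix with zero diagonal. Suppose that, for all $p\neq q$, the coefficient of $u^{2h_q}$ in $(F\Phi_\theta(u)+\Phi_\theta(u)F^*)_{pq}$ vanishes. Then $F=0$.
\end{lemma}

\begin{proof}
By \eqref{e:NR}, the hypothesis reads
\[
F_{pq}\Gamma_{qq}+\sum_{s:\,h_{ps}=h_q}\Gamma_{ps}F_{qs}=0 .
\]
So, if $F_{pq}\neq0$, there is an index $s$ with $F_{qs}\neq0$ and $2h_q=2h_{ps}\leq h_p+h_s$. The last inequality says that $h_s-h_q\geq h_q-h_p$. If $F\neq0$, iteration gives an infinite sequence of indices $p_0,p_1,\dots$ whose increments $h_{p_{i+1}}-h_{p_i}$ are nonzero and nondecreasing. The sequence $h_{p_i}$ is then eventually strictly monotone, which is impossible in a finite set.
\end{proof}

\begin{lemma}\label{l:stable}
For every $R\geq1$ there are $\eta_0,C>0$ with the following property. Let $\pen(\theta)\leq R$, $\pen(\theta')\leq R$, and $\Phi_\theta(2^i)\succeq R^{-1}2^{2iD}$ for all integers $i\geq0$. If $0<\eta\leq\eta_0$ and
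\begin{equation}\label{e:approx}
\|M\Phi_\theta(2^i)M^*-\Phi_{\theta'}(2^i)\|\leq\eta(1+\|M\|^2),\qquad i=0,\dots,2N,
\end{equation}
then $C^{-1}\leq|M_{pp}|\leq C$ and $|M_{pr}|\leq C\eta$ for $p\neq r$. Moreover, for all $p,q$,
\begin{equation}\label{e:stable}
|\Gamma'_{pq}-M_{pp}M_{qq}\Gamma_{pq}|+|\Gamma_{pq}|\,|h'_{pq}-h_{pq}|\leq C\eta .
\end{equation}
\end{lemma}

\begin{proof}
The case $i=0$ gives $R^{-1}\|M\|^2\leq mR+\eta(1+\|M\|^2)$. So $M$ is bounded when $\eta\leq1/(2R)$.

Suppose that no pair $(\eta_0,C)$ gives the bounds on the entries of $M$. There is then a sequence of counterexamples with $\eta\to0$ and $C\to\infty$. Pass to a subsequence along which $(\theta,\theta',M)$ converges to $(\theta_\infty,\theta'_\infty,M_\infty)$. The hypotheses on $\theta$ and $\theta'$ are closed conditions. Each entry of $M_\infty\Phi_{\theta_\infty}M_\infty^*-\Phi_{\theta'_\infty}$ involves at most $2N$ powers and vanishes at $u=1,2,\dots,2^{2N}$, so it is zero. By Lemma~\ref{l:exact}, $M_\infty$ is diagonal and invertible, and $D'_\infty=D_\infty$.

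Write $M=M_0(I+E)$, where $M_0$ is the diagonal part of $M$. Then $E$ has zero diagonal and $E\to0$. Since the bounds fail, $\|E\|/\eta\to\infty$. Set $\theta''=(H',M_0^{-1}\Gamma'M_0^{-1})$. From \eqref{e:approx},
\begin{equation}\label{e:linear}
E\Phi_\theta(2^i)+\Phi_\theta(2^i)E^*=\Phi_{\theta''}(2^i)-\Phi_\theta(2^i)+O(\eta+\|E\|^2),\qquad 0\leq i\leq 2N.
\end{equation}
Along a further subsequence, $E/\|E\|\to F$, where $\|F\|=1$.

Fix $p\neq q$, and let $\mathsf T$ be the shift $i\mapsto i+1$. The operator $(\mathsf T-4^{h_{pq}})(\mathsf T-4^{h'_{pq}})$ annihilates the $(p,q)$ entry of $\Phi_{\theta''}(2^i)-\Phi_\theta(2^i)$. Apply it to that entry of \eqref{e:linear}, divide by $\|E\|$ and pass to the limit. With all parameters now at their limiting values,
\[
(\mathsf T-4^{h_{pq}})(\mathsf T-4^{h'_{pq}})\big(F\Phi_\theta(2^i)+\Phi_\theta(2^i)F^*\big)_{pq}=0,\qquad 0\leq i\leq2N-2 .
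\]
At most $N$ powers appear here, so the coefficient of each is zero. The operator multiplies the coefficient of $4^{ih_q}$ by $(4^{h_q}-4^{h_{pq}})(4^{h_q}-4^{h'_{pq}})$. This factor is nonzero, because both limits are nonresonant and $h'_q=h_q$. Lemma~\ref{l:inf} now gives $F=0$, a contradiction.

The bounds on the entries of $M$ are thus established. Inserting them into \eqref{e:approx} for $i=0$ and $i=1$ gives
\[
\Gamma'_{pq}=M_{pp}M_{qq}\Gamma_{pq}+O(\eta),\qquad
\Gamma'_{pq}4^{h'_{pq}}=M_{pp}M_{qq}\Gamma_{pq}4^{h_{pq}}+O(\eta),
\]
and \eqref{e:stable} follows.
\end{proof}

\section{Section~\ref{s:demix}}

\begin{proof}[Proof of Proposition~\ref{p:moments}]
By \eqref{e:cov} and $\int\psi=0$,
\begin{equation}\label{e:wavcov}
\E\, d_X(a,\nu)d_X(a',\nu')^*=\int_\R e^{\ii(a\nu-a'\nu')x}\widehat\psi(ax)\overline{\widehat\psi(a'x)}f(x)\frac{dx}{x^2}.
\end{equation}
Assumption (W) gives $|\widehat\psi(y)|\leq C\min\{y^2,|y|^{-\beta}\}$. Put $\bar d(j,\nu)=2^{-jD}d_X(2^j,\nu)$.

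\smallskip
\emph{Parts $(i)$ and $(iii)$.} When $(a,\nu)=(a',\nu')$, the odd function $\Im f$ does not contribute to \eqref{e:wavcov}. Split the integral at $|x|=1$, and use \eqref{e:H1} and \eqref{e:H3}. For $a=2^j$, the $(p,q)$ entry of $\E\bar d(j,\nu)\bar d(j,\nu)^*-\bar\Sigma_j$ is at most
\[
La^{-\varpi}\int_\R|\widehat\psi(y)|^2|y|^{\varpi-1-h_p-h_q}dy
+Ca^{-h_p-h_q-2\beta}\int_{|x|>1}|x|^{-1-2\beta}dx\leq Ca^{-\varpi}
\]
in absolute value. This is the bias bound, and it holds for all $j\geq0$. The upper bound on $\bar\Sigma_j$ follows from $\delta_{pq}\geq0$.

Let $m_0=n2^{-j_2}\in[m,2m)$ and $v_1,\dots,v_{m_0}\in\R^m$. For $2^j\geq L$, \eqref{e:H2} and \eqref{e:wavcov} give
\begin{equation}\label{e:lowerframe}
\Var\sum_{\nu=1}^{m_0}v_\nu^*\bar d(j,\nu)\geq\frac1L\int_{-1}^1\Big\|\sum_\nu v_\nu e^{\ii\nu y}\Big\|^2|\widehat\psi(y)|^2dy\geq c\sum_\nu\|v_\nu\|^2 .
\end{equation}
The last step holds because $\widehat\psi$ is entire and not identically zero. Together with the bias bound, \eqref{e:lowerframe} yields $\bar\Sigma_j\succeq cI$ for all large $j$.

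The Gaussian $m\times m_0$ matrix with columns $\bar d(j_2,\nu)$ has bounded second moments and, by \eqref{e:lowerframe}, a bounded density. Both bounds are uniform. The matrices of rank less than $m$ form a closed set of Lebesgue measure zero. Hence, the probability that the smallest singular value is below $\epsilon$ tends to zero with $\epsilon$, uniformly. This proves $(iii)$.

\smallskip
\emph{Part $(ii)$.} We first bound the covariance operator of the whole array of coefficients, by a standard almost orthogonality argument. Let $\chi(y)=\min\{|y|^{1/2},|y|^{-3/2}\}$. Since $f_{qq}(x)\leq C\max\{|x|^{1-2h_q},|x|\}$,
\[
2^{-jh_q}|\widehat\psi(2^jx)|\,f_{qq}(x)^{1/2}|x|^{-1}\leq C2^{j/2}\chi(2^jx),\qquad j\geq0 .
\]
Given finitely many real numbers $v_{j\nu}$, put $V_j(y)=\sum_\nu v_{j\nu}e^{\ii\nu y}$. Both $\sum_j\chi(2^jx)$ and $\sum_{l\in\mathbb Z}\chi(y+2\pi l)$ are bounded. So, by \eqref{e:wavcov}, the Cauchy--Schwarz inequality and Parseval's identity,
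\begin{align*}
\Var\sum_{j,\nu}v_{j\nu}\bar d_q(j,\nu)&\leq C\int_\R\Big(\sum_j2^{j/2}\chi(2^jx)|V_j(2^jx)|\Big)^2dx\\
&\leq C\sum_j\int_\R\chi(y)|V_j(y)|^2dy\leq C\sum_{j,\nu}v_{j\nu}^2 .
\end{align*}
Since $m$ is fixed, the covariance matrix $\mathcal C$ of the array $\xi=(\bar d_q(j,\nu))_{q,j,\nu}$ satisfies $\|\mathcal C\|\leq C$.

The $(p,q)$ entry of $\sum_jt_j\sigma_j^{-1}\bar S_j$ equals $\sum_jt_j\sigma_j\sum_\nu\bar d_p(j,\nu)\bar d_q(j,\nu)$. It has the form $\xi^*\mathcal A\xi$, where $\mathcal A$ is symmetric and its Frobenius norm satisfies $\|\mathcal A\|_F^2\leq\sum_jt_j^2$. Its variance is $2\|\mathcal C^{1/2}\mathcal A\mathcal C^{1/2}\|_F^2\leq C\sum_jt_j^2$.
\end{proof}

Let $Z_j^0=\sigma_j^{-1}(\bar S_j-\bar\Sigma_j)$. From now on, sums over $j$ run from $j_1$ to $j_2$ unless indicated otherwise. Since $a_*^{1+2\varpi}\geq n$, Proposition~\ref{p:moments}$(i)$ gives $\|\E Z_j^0\|\leq C2^{-(j-j_1)/2}$. By part $(ii)$, $\E\|Z^0_j\|\leq C$ and $\E\|\sum_jZ_j^0\|\leq C\sqrt J$. Also, $\sum_j\sigma_j\leq C$. Let $\Omega_R$ be the event
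\begin{equation}\label{e:Omega}
\sum_{j=j_1}^{j_1+2N}\|Z^0_j\|+\|Z^0_{j_2}\|+\frac{\|\sum_jZ^0_j\|}{\sqrt J}
+\sum_j\Big(\frac1J+\sigma_j\Big)\|Z_j^0\|+\|\bar S_{j_2}^{-1}\|\leq R .
\end{equation}
By Markov's inequality and part $(iii)$,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\ \sup_{\cX(L)}\mathbb P(\Omega_R^c)=0 .
\]
To obtain uniform $O_P$ statements, it therefore suffices to prove deterministic bounds on $\Omega_R$ for large $n$, with constants that depend on $R$.

\begin{proof}[Proof of Theorem~\ref{t:oracle}]
We work on $\Omega_R$. Write $\sigma=\sigma_{j_1}\asymp n^{-\varpi/(1+2\varpi)}$ and $\widehat Z_j=Z_j(\widehat W,\widehat\theta)$, and note that $J\asymp\log n$. Since $Z_j(P^{-1},\theta)=Z_j^0$,
\begin{equation}\label{e:Qbound}
Q(\widehat W,\widehat\theta)\leq L+R+1 .
\end{equation}
The matrix $P$ enters only through $\widehat WS_Y\widehat W^*=GS_XG^*$, so no constant depends on it.

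\smallskip
\emph{Step 1: the finest octaves.} Put
\[
M=a_*^{-\widehat D}Ga_*^{D},\qquad A=\bar\Sigma_{j_1},\qquad
\widehat A=a_*^{-\widehat D}\Sigma_{\widehat\theta}(a_*)a_*^{-\widehat D},
\]
and let $\vartheta=(H,A)$ and $\widehat\vartheta=(\widehat H,\widehat A)$. Here $A_{pq}=c_\psi(h_{pq})\Gamma_{pq}a_*^{-\delta_{pq}}$, and likewise for $\widehat A$. So $\pen(\vartheta)$ and $\pen(\widehat\vartheta)$ are bounded, by \eqref{e:Qbound}. Moreover,
\[
\Phi_\vartheta(2^i)=2^{iD}\bar\Sigma_{j_1+i}2^{iD}\succeq c\,2^{2iD},\qquad i\geq0 .
\]
For $0\leq i\leq2N$, the definitions give
\[
M\Phi_\vartheta(2^i)M^*-\Phi_{\widehat\vartheta}(2^i)
=\sigma_{j_1+i}\big\{2^{i\widehat D}\widehat Z_{j_1+i}2^{i\widehat D}-M2^{iD}Z^0_{j_1+i}2^{iD}M^*\big\}.
\]
Thus Lemma~\ref{l:stable} applies with $\eta=C\sigma$. It yields $c\leq|M_{pp}|\leq C$, $|M_{pr}|\leq C\sigma$ for $p\neq r$, and
\begin{equation}\label{e:step1}
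|\widehat A_{pq}-M_{pp}M_{qq}A_{pq}|+|A_{pq}|\,|\widehat h_{pq}-h_{pq}|\leq C\sigma .
\end{equation}
In particular, $\|\widehat D-D\|\leq C\sigma$, so that
\begin{equation}\label{e:Dclose}
\|2^{j(\widehat D-D)}-I\|\leq C\sigma\log n\to0,\qquad 0\leq j\leq j_2 .
\end{equation}
Hence $G_{pp}=a_*^{\widehat h_p-h_p}M_{pp}$ satisfies $c\leq|G_{pp}|\leq C$. Together with \eqref{e:step1}, this proves $(i)$. The constants so far do not depend on $D$.

Let $E=\Lambda^{-1}G-I$ and $\gamma_{pr}=h_r-h_p$. Then $E$ has zero diagonal and, for $p\neq r$,
\begin{equation}\label{e:fine}
|E_{pr}|=|M_{pr}/M_{pp}|\,a_*^{-\gamma_{pr}}\leq C\sigma a_*^{-\gamma_{pr}} .
\end{equation}
This gives the first case of $(ii)$.

\smallskip
\emph{Step 2: the coarsest octave.} The bound on $\widehat Z_{j_2}$ and \eqref{e:Dclose} imply that $(GS_X(2^{j_2})G^*)_{pp}\leq Cn^{2h_p}$. Since $\bar S_{j_2}\succeq R^{-1}I$, the same quantity is at least $c\sum_rG_{pr}^2n^{2h_r}$. Therefore
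\begin{equation}\label{e:coarse}
|E_{pr}|\leq Cn^{-\gamma_{pr}},
\end{equation}
which gives the third case of $(ii)$.

\smallskip
\emph{Step 3: the intermediate octaves.} Let $E_j=2^{-jD}E2^{jD}$. By \eqref{e:fine} and \eqref{e:coarse},
\[
\sigma_j^{-1}|(E_j)_{pr}|=\sqrt n\,|E_{pr}|\,2^{j(\gamma_{pr}-1/2)}
\leq C\min\big\{2^{(j-j_1)(\gamma_{pr}-1/2)},\,2^{(j-j_2)(\gamma_{pr}-1/2)}\big\}.
\]
Define $F_{pr}=\sqrt n\,E_{pr}1_{\{\gamma_{pr}=1/2\}}$. Then $F$ is strictly upper triangular, and
\begin{equation}\label{e:split}
E_j=\sigma_j(F+B_j),\qquad\|F\|\leq C,\qquad\|B_j\|\leq C\big(2^{-\zeta(j-j_1)}+2^{-\zeta(j_2-j)}\big).
\end{equation}
We claim that $\|F\|\leq CJ^{-1/2}$.

To see this, express the fitted residuals in the true normalization. Put
\[
U_j=\Lambda^{-1}2^{j(\widehat D-D)},\qquad
\widetilde\Sigma_j=2^{-jD}\Lambda^{-1}\Sigma_{\widehat\theta}(2^j)\Lambda^{-1}2^{-jD},
\]
so that
\[
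\widetilde Z_j:=U_j\widehat Z_jU_j=\sigma_j^{-1}\big\{(I+E_j)\bar S_j(I+E_j)^*-\widetilde\Sigma_j\big\}.
\]
With $i=j-j_1$,
\[
(\widetilde\Sigma_j)_{pq}=\frac{\widehat A_{pq}}{M_{pp}M_{qq}}\,2^{i(2\widehat h_{pq}-h_p-h_q)},\qquad
(\bar\Sigma_j)_{pq}=A_{pq}\,2^{i(2h_{pq}-h_p-h_q)} .
\]
Both exponential factors are bounded, because $2\widehat h_{pq}\leq\widehat h_p+\widehat h_q\leq h_p+h_q+C\sigma$ and $i\sigma\leq C$. The mean value theorem and \eqref{e:step1} then give
\begin{equation}\label{e:extrap}
\sigma_j^{-1}\|\widetilde\Sigma_j-\bar\Sigma_j\|\leq C(1+i)2^{-i/2}.
\end{equation}
Substituting \eqref{e:split} and $\bar S_j=\bar\Sigma_j+\sigma_jZ_j^0$, we obtain
\begin{equation}\label{e:Zexp}
\widetilde Z_j=Z_j^0+F\bar\Sigma_j+\bar\Sigma_jF^*+T_j,
\end{equation}
where
\[
T_j=B_j\bar S_j+\bar S_jB_j^*+\sigma_j(FZ_j^0+Z_j^0F^*)+\sigma_j(F+B_j)\bar S_j(F+B_j)^*+\sigma_j^{-1}(\bar\Sigma_j-\widetilde\Sigma_j).
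\]
By \eqref{e:Omega}, $\sum_j\sigma_j\|Z_j^0\|\leq R$, and in particular $\|\bar S_j\|\leq C$. In view of \eqref{e:split} and \eqref{e:extrap}, $\sum_j\|T_j\|\leq C$. It follows that $\sum_j\|\widetilde Z_j\|\leq CJ$, and hence $\sum_j\|\widehat Z_j\|\leq CJ$. Using \eqref{e:Dclose} and the last term of the criterion \eqref{e:Q},
\[
\Big\|\sum_j\widetilde Z_j\Big\|\leq C\Big\|\sum_j\widehat Z_j\Big\|+CJ\sigma\log n\leq C\sqrt J .
\]
Now average \eqref{e:Zexp} over $j$. The matrix $\Xi=J^{-1}\sum_j\bar\Sigma_j$ satisfies $cI\preceq\Xi\preceq CI$, and
\[
\|F\Xi+\Xi F^*\|\leq CJ^{-1/2}.
\]
The matrix $V=\Xi^{-1/2}F\Xi^{1/2}$ is nilpotent, so $\operatorname{tr}V^2=0$ and $\|V+V^*\|_F^2=2\|V\|_F^2$. Since $V+V^*=\Xi^{-1/2}(F\Xi+\Xi F^*)\Xi^{-1/2}$, the claim follows. It gives the second case of $(ii)$.

\smallskip
\emph{Step 4: the oracle property.} The numerator in \eqref{e:oracle} equals
\[
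\|(I+E_j)\bar S_j(I+E_j)^*-\bar S_j\|\leq C\|E_j\|\leq C\sigma_j(\|F\|+\|B_j\|).
\]
So $(iii)$ follows from \eqref{e:split} and the claim.
\end{proof}

\section{Section~\ref{s:test}}

\begin{proof}[Proof of Corollary~\ref{c:test}]
Let $2^j=2^ia$ be one of the regression scales. By \eqref{e:scale}, $j-j_1\to\infty$, $j_2-j\to\infty$ and $\sigma_ja^{\delta_{pq}}\to0$. Proposition~\ref{p:moments} gives $(\bar S_j)_{pq}=(\bar\Sigma_j)_{pq}+O_P(\sigma_j)$, where $|(\bar\Sigma_j)_{pq}|\asymp a^{-\delta_{pq}}$. Hence, by \eqref{e:oracle},
\[
\frac{S_{\widehat X}(2^j)_{pq}}{G_{pp}G_{qq}\,S_X(2^j)_{pq}}=1+o_P(\sigma_ja^{\delta_{pq}}).
\]
Take logarithms and sum against the weights. The factor $G_{pp}G_{qq}$ disappears because $\sum_iw_i=0$. This proves the assertion for $\widetilde h_{pq}$. The same argument applies to the entries $(p,p)$ and $(q,q)$, with error $o_P(\sigma_j)$, and the assertion for $\widetilde\delta_{pq}$ follows.

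If $\delta_{pq}=0$, then \eqref{e:step1} shows that $\widehat h_p$, $\widehat h_q$ and $\widehat h_{pq}$ all have errors $O_P(\sigma_{j_1})$. So $a_*^{\widehat\delta_{pq}}\to1$ in probability. By \eqref{e:step1} and the continuity of $c_\psi$, we get $\widehat\Gamma_{rs}=M_{rr}M_{ss}\Gamma_{rs}+o_P(1)$ for $r,s\in\{p,q\}$. This gives the last assertion.
\end{proof}

\section{Section~\ref{s:few}}

\subsection{Identifiability and upper bound}

We index the $N$ pairs $p\leq q$ by a single letter $e$.

\begin{lemma}\label{l:two}
Let $H$ and $H'$ be simple, and let $P$ and $P'$ have pairwise linearly independent columns. If $P\Phi_\theta(u)P^*=P'\Phi_{\theta'}(u)P'^*$ for all $u>0$, then $m=m'$ and \eqref{e:ident} holds.
\end{lemma}

\begin{proof}
On the left, the coefficient of $u^{2h_q}$ is $\Gamma_{qq}P_qP_q^*$, which has rank one. For $p<q$, the coefficient of $u^{2h_{pq}}$ is $\Gamma_{pq}(P_pP_q^*+P_qP_p^*)$, which has rank two or is zero. The same is true on the right. Matching the terms of rank one gives $m=m'$, $D=D'$ and $P'=P\Lambda$.

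The quadratic form of a term of rank two is $w\mapsto2\Gamma_{pq}(w^*P_p)(w^*P_q)$. Its zero set is the union of the hyperplanes $P_p^\perp$ and $P_q^\perp$, and this set determines $\{p,q\}$. Equal terms of rank two on the two sides thus carry the same pair of indices, which proves \eqref{e:ident}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
By \eqref{e:expansion}, $P\Phi_\theta(u)P^*-P'\Phi_{\theta'}(u)P'^*=o(u^{2h_{\min}})$, so this difference vanishes. Apply Lemma~\ref{l:two}.
\end{proof}

The next lemma is an elementary stability estimate for Prony's problem.

\begin{lemma}\label{l:prony}
Let $(z_e)$ and $(z'_e)$ be two families of $N$ points in $[1,4]$, each with mutual distances at least $\rho>0$. Suppose that
\[
\Big|\sum_eb_ez_e^i-\sum_eb'_e(z'_e)^i\Big|\leq\eta,\qquad i=0,\dots,2N .
\]
Fix $e$, and let $z'_{e'}$ be a point of the second family nearest to $z_e$. Then $|b_e||z_e-z'_{e'}|\leq C\eta$. If $|z_e-z'_{e'}|\leq\rho/2$, then also $|b_e-b'_{e'}|\leq C\eta$. The constant depends only on $N$ and $\rho$.
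\end{lemma}

\begin{proof}
Let $\phi(z)=\prod_{l\neq e}(z-z_l)\prod_{l\neq e'}(z-z'_l)$. At most one point of the second family is at distance less than $\rho/2$ from $z_e$, so $|\phi(z_e)|\geq c$. Combine the given inequalities using the coefficients of $(z-z'_{e'})\phi(z)$, and then those of $\phi(z)$. This gives
\[
|b_e(z_e-z'_{e'})\phi(z_e)|\leq C\eta,\qquad|b_e\phi(z_e)-b'_{e'}\phi(z'_{e'})|\leq C\eta .
\]
The first bound proves the first claim. Since $\phi$ is Lipschitz on $[1,4]$, the two bounds imply $|b_e-b'_{e'}||\phi(z'_{e'})|\leq C\eta$. Finally, $|\phi(z'_{e'})|\geq c$ when $|z_e-z'_{e'}|\leq\rho/2$.
\end{proof}

Let $P_\top$ consist of the last $k$ columns of $P$, and set $B=P_\top^{-1}P$. Index the rows of $B$ and of $P_\top^{-1}$ by $r=m-k+1,\dots,m$. The last $k$ columns of $B$ form the identity matrix. By Cramer's rule, its other entries are, up to sign, ratios of $k\times k$ minors of $P$. Hence, as long as $P$ is bounded and these minors are bounded away from zero,
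\begin{equation}\label{e:B}
\|B\|\leq C,\qquad |B_{\bar ss}|\geq c,\qquad B_{rs}=0\ \text{ for }r<s .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We work on $\Omega_R$ for large $n$, and write $\sigma=\sigma_{j_1}$. Then $cI\preceq\bar S_{j_1}\preceq CI$. The matrix $U=S_Y(a_*)^{-1/2}Pa_*^D$ satisfies $U\bar S_{j_1}U^*=I$, so $\|U\|\leq C$. At the true parameter, the matrix inside the norm in $Q_k$ for $j=j_1+i$ is $\sigma_jU2^{iD}Z_j^02^{iD}U^*$. Thus $Q_k(P,\theta)\leq C$, and so $Q_k(\check P,\check\theta)\leq C$. In particular, $(P,\theta)$ and $(\check P,\check\theta)$ lie in a fixed compact set $\{\pen_k\leq C\}$.

Expand
\[
P\Sigma_\theta(a)P^*=\sum_e\Psi_ea^{2h_e},\qquad
\check P\Sigma_{\check\theta}(a)\check P^*=\sum_e\check\Psi_ea^{2\check h_e},
\]
where $\Psi_{qq}=c_\psi(h_q)\Gamma_{qq}P_qP_q^*$ and $\Psi_{pq}=c_\psi(h_{pq})\Gamma_{pq}(P_pP_q^*+P_qP_p^*)$ for $p<q$. The two bounds on $Q_k$ and the triangle inequality give, for all $w,w'\in\R^k$ and $0\leq i\leq2N$,
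\begin{equation}\label{e:scalar}
\Big|\sum_e(w^*\Psi_ew')a_*^{2h_e}4^{ih_e}-\sum_e(w^*\check\Psi_ew')a_*^{2\check h_e}4^{i\check h_e}\Big|
\leq C\sigma\,\|a_*^DP^*w\|\,\|a_*^DP^*w'\| .
\end{equation}

\emph{Step 1: the labels are correct.} We claim that, for large $n$ and $|\Gamma_{pq}|\geq1/L$, the fitted exponent nearest to $h_{pq}$ is $\check h_{pq}$. Otherwise, take a sequence of counterexamples with $n\to\infty$, along which $(P,\theta)$ and $(\check P,\check\theta)$ converge.

For coordinate vectors $w$ and $w'$, the right-hand side of \eqref{e:scalar} is at most $\eta=C\sigma a_*^{2h_{\max}}$. By \eqref{e:visible}, $\eta a_*^{-2h_{\min}}=O(n^{-c})$. Let $e$ be any pair with $\lim\Psi_e\neq0$, and let $\check h_{e'}$ be the fitted exponent nearest to $h_e$. Passing to a subsequence, we may assume that $e'$ does not depend on $n$. Lemma~\ref{l:prony}, applied to an entry of $\Psi_e$ with nonzero limit, gives $\check h_{e'}-h_e=O(n^{-c})$. Hence $a_*^{2(\check h_{e'}-h_e)}\to1$. The second part of that lemma, applied to all entries, then gives $\check\Psi_{e'}-\Psi_e\to0$.

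The same reasoning holds with the two expansions interchanged. So the limiting expansions have the same nonzero terms. Lemma~\ref{l:two}, with amplitudes $c_\psi(h_e)\Gamma_e$, yields $\lim\check h_{pq}=\lim h_{pq}$. The fitted exponents are uniformly separated, so this contradicts the choice of the sequence.

\smallskip
\emph{Step 2: the rate.} Let $p\leq q$, and let $w^*$ and $w'^*$ be the rows $\bar p$ and $\bar q$ of $P_\top^{-1}$. By \eqref{e:B}, the right-hand side of \eqref{e:scalar} is at most $C\sigma a_*^{h_{\bar p}+h_{\bar q}}$. Up to a factor bounded away from zero, $w^*\Psi_{pq}w'$ equals
\[
B_{\bar pp}B_{\bar qq}+B_{\bar pq}B_{\bar qp}.
\]
If $\bar p=\bar q$, the two products are equal. If $\bar p<\bar q$, then $q=\bar q>\bar p$ and the second product vanishes. In both cases, $|w^*\Psi_{pq}w'|\geq c$. By Lemma~\ref{l:prony} and Step 1,
\[
|\check h_{pq}-h_{pq}|\leq C\sigma a_*^{h_{\bar p}+h_{\bar q}-2h_{pq}}\leq C\varepsilon_{pq}(n,k). \qedhere
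\]
\end{proof}

\subsection{Lower bound}

We use Le Cam's two point method. As in the univariate argument of \cite{GRS}, the observed spectra will differ only below the frequency $1/a_*$. We first compare Gaussian laws on a finite window.

\begin{lemma}\label{l:TV}
Let $f_0$ and $f_0+\Delta$ be $k\times k$ spectral densities as in \eqref{e:cov}. Suppose that $f_0(x)\succeq c\,\diag(|x|^{1-2g_r})$ for all $x\neq0$, where the exponents $g_r\in(0,1)$ are fixed. Then the total variation distance between the two Gaussian laws on $[0,(T+1)n]$ is at most
\begin{equation}\label{e:TV}
C\sum_{r,s}\Big\{\Big(n\int_{|x|>1/n}|\Delta_{rs}(x)|^2|x|^{2(g_r+g_s-1)}dx\Big)^{1/2}
+n^{2-g_r-g_s}\int_{|x|\leq1/n}|\Delta_{rs}(x)|\,dx\Big\},
\end{equation}
where $C$ does not depend on $n$ or $\Delta$.
\end{lemma}

\begin{proof}
It suffices to bound the distance for each finite set of observation times in $(0,(T+1)n]$. Linear combinations of the observations correspond to $\R^k$-valued step functions $\phi$ supported in the window. Under $f_0$, the covariance of two of them is $\sum_{r,s}\int\widehat\phi_r\,(f_0)_{rs}\,\overline{\widehat{\phi'_s}}$. Choose an orthonormal basis $(\phi_l)$ for this inner product. The two laws become $\mathcal N(0,I)$ and $\mathcal N(0,I+K)$, where
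\[
K_{ll'}=\sum_{r,s}\int_\R\widehat\phi_{l,r}\,\Delta_{rs}\,\overline{\widehat\phi_{l',s}}\,dx .
\]
If $\|K\|_F\leq1/2$, their Kullback--Leibler divergence $\frac12\{\operatorname{tr}K-\log\det(I+K)\}$ is at most $\|K\|_F^2$. By Pinsker's inequality, the total variation distance is thus at most $2\|K\|_F$ in all cases.

The lower bound on $f_0$ gives $\int|\sum_lv_l\widehat\phi_{l,r}|^2|x|^{1-2g_r}dx\leq C\sum_l|v_l|^2$ for complex $v_l$. By duality, for any function $\varphi$ for which the right-hand side is finite,
\begin{equation}\label{e:Bessel}
\sum_l\Big|\int\widehat\phi_{l,r}\,\varphi\,dx\Big|^2\leq C\int|\varphi(x)|^2|x|^{2g_r-1}dx .
\end{equation}
Take a Schwartz function $\kappa$ equal to $1$ on $[0,T+1]$. Then $\phi_l=\phi_l\,\kappa(\cdot/n)$, so
\[
\widehat\phi_{l,r}(x)=\frac n{2\pi}\int\widehat\phi_{l,r}(y)\,\widehat\kappa(n(x-y))\,dy .
\]
By \eqref{e:Bessel} and the rapid decay of $\widehat\kappa$,
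\begin{equation}\label{e:kernel}
\sum_l|\widehat\phi_{l,r}(x)|^2\leq Cn^2\int|\widehat\kappa(n(x-y))|^2|y|^{2g_r-1}dy\leq Cn\,(|x|+1/n)^{2g_r-1}.
\end{equation}

Fix $r$ and $s$, and split their contribution to $K$ at $|x|=1/n$. For the outer part, sum the squared entries over $l$ using \eqref{e:Bessel}, and then over $l'$ using \eqref{e:kernel}. This bounds its Frobenius norm by the first term in \eqref{e:TV}. By Minkowski's inequality, the Frobenius norm of the inner part is at most
\[
\int_{|x|\leq1/n}|\Delta_{rs}|\Big(\sum_l|\widehat\phi_{l,r}|^2\Big)^{1/2}\Big(\sum_l|\widehat\phi_{l,s}|^2\Big)^{1/2}dx ,
\]
which \eqref{e:kernel} bounds by the second term in \eqref{e:TV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Write $\bar\delta=\bar\delta_{pq}\in[0,\varpi)$.

\smallskip
\emph{Step 1: construction.} Choose $x_0\in(0,1)$ and $c_0>0$ such that
\begin{equation}\label{e:dominant}
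\sum_{s\neq r}|\Gamma_{rs}|x_0^{\delta_{rs}}\leq\Gamma_{rr}-3c_0,\qquad r=1,\dots,m .
\end{equation}
Let $X$ have the spectral density
\[
f(x)=|x|\Phi_\theta(1/|x|)\ \text{ for }|x|\leq x_0,\qquad f(x)=|x|^{I-2D}\ \text{ for }|x|>x_0 .
\]
By \eqref{e:dominant}, $f(x)\succeq c|x|^{I-2D}$ for all $x\neq0$, and $X\in\cX(L)$ for large $L$.

Let $\epsilon=t\,a_*^{\bar\delta-\varpi}\asymp t\,\varepsilon_{pq}(n,k)$, where the constant $t>0$ will be chosen small. Define $\theta_n=\theta'$ by changing only the entries $(p,q)$ and $(q,p)$:
\[
h'_{pq}=\begin{cases}h_{pq}+\epsilon,&p=q,\\h_{pq}-\epsilon,&p<q,\end{cases}
\qquad\Gamma'_{pq}=\Gamma_{pq}\,a_*^{2(h_{pq}-h'_{pq})}.
\]
With these signs, $\delta'_{rs}\geq\delta_{rs}$ for all $r,s$. Also, $\epsilon\log n\to0$. So $\theta'\in\Theta$ for large $n$, and $\theta'\to\theta$.

Let $\Pi$ be the $m\times m$ matrix whose first $m-k$ rows vanish and whose last $k$ rows form $B$. Then $B\Pi=B$. Define
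\[
V(x)=|x|\{\Phi_{\theta'}(1/|x|)-\Phi_\theta(1/|x|)\}1_{\{|x|\leq x_0\}},\qquad
f'=f+V-\Pi V\Pi^*1_{\{|x|>1/a_*\}} .
\]
The last term uses the $k$ most persistent sources to hide the perturbation from the sensors above the frequency $1/a_*$. Indeed,
\begin{equation}\label{e:Delta}
\Delta:=Bf'B^*-BfB^*=BVB^*1_{\{|x|\leq1/a_*\}} .
\end{equation}

Fix $0<\tau<\min\{1/2,\,2-2h_{\max},\,\varpi-\bar\delta\}$, and put $\omega(x)=\max\{a_*|x|,(a_*|x|)^{-1}\}^\tau$. The only nonzero entries of $V$ are $V_{pq}=V_{qp}$. For large $n$,
\[
|V_{pq}(x)|\leq|\Gamma_{pq}||x|^{1-2h_{pq}}\big|(a_*|x|)^{2(h_{pq}-h'_{pq})}-1\big|\leq C\epsilon|x|^{1-2h_{pq}}\omega(x).
\]
By \eqref{e:B}, column $p$ of $B$ is supported on the rows $r\geq\bar p$, and likewise for $q$. So $(BVB^*)_{rs}$ vanishes unless $h_r+h_s\geq h_{\bar p}+h_{\bar q}$. Since $V$ is supported in $[-1,1]$, it follows that
\begin{equation}\label{e:BVB}
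|(BVB^*)_{rs}(x)|\leq C\epsilon\,|x|^{1-h_r-h_s+\bar\delta}\,\omega(x),\qquad r,s>m-k .
\end{equation}

\smallskip
\emph{Step 2: $f'$ defines a Hadamard source.} On $|x|>x_0$ we have $f'=f$, so \eqref{e:H1} and \eqref{e:H3} hold there for large $L$. On $|x|\leq x_0$, normalize with $D'$ as in Definition~\ref{d:source}. The matrix $f+V$ becomes $(\Gamma'_{rs}|x|^{\delta'_{rs}})_{r,s}$, which is at least $2c_0I$ for large $n$ by \eqref{e:dominant}. By \eqref{e:BVB} and $D'\succeq D$, the normalized last term of $f'$ has norm at most
\[
C\epsilon|x|^{\bar\delta}(a_*|x|)^\tau1_{\{|x|>1/a_*\}}
=Ct|x|^\varpi(a_*|x|)^{\bar\delta+\tau-\varpi}1_{\{|x|>1/a_*\}}\leq Ct|x|^\varpi .
\]
For small $t$, $f'$ is therefore positive definite and satisfies \eqref{e:H1}--\eqref{e:H3} with parameter $\theta'$. It defines a source $X_n\in\cX(L)$, with $L$ independent of $n$. Property $(i)$ holds by construction.

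\smallskip
\emph{Step 3: the two laws are close.} Observing $PX$ is equivalent to observing $BX$. Since the last $k$ columns of $B$ form the identity,
\[
Bf(x)B^*\succeq c\,\diag(|x|^{1-2h_r})_{r>m-k}.
\]
So Lemma~\ref{l:TV} applies with $g_r=h_r$ and with $\Delta$ given by \eqref{e:Delta}. By \eqref{e:BVB}, the two terms in \eqref{e:TV} are bounded by
\[
C\epsilon\Big(n\int_0^{1/a_*}x^{2\bar\delta}(a_*x)^{-2\tau}dx\Big)^{1/2}
\qquad\text{and}\qquad C\epsilon\,n^{-\bar\delta}(n/a_*)^\tau .
\]
Each is at most
\[
C\epsilon\,a_*^{-\bar\delta}(n/a_*)^{1/2}=Ct\,(n/a_*^{1+2\varpi})^{1/2}\leq Ct .
\]
A small enough $t$ gives $(ii)$.

Finally, the events that an estimator lies at distance less than $c\,\varepsilon_{pq}(n,k)$ from $h_{pq}$, and from $h'_{pq}$, are disjoint by $(i)$. By $(ii)$, their probabilities under the respective laws add up to at most $3/2$. One of them is thus at most $3/4$.
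\end{proof}

\end{document}
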